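\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}
\title{The Exact Winning Rate of\\ $(n,k)$ Coset Monogamy Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the winning rate of the $(n,k)$ Coset Monogamy Game, in which two separated players must identify the Pauli-X and Pauli-Z errors on the subspace state of a uniformly random $k$-dimensional subspace of $\F_2^n$. At every subspace rate $R\in[0,1]$, the winning rate equals $2^{-\min\{R,1-R\}}$. This doubles the exponent in the best previous upper bounds. More precisely, the optimal winning probability is within a factor $O(n/\log n)$ of $2^{-\min\{k,n-k\}}$, and within a factor $1+o(1)$ at every fixed $R\neq 1/2$. The proof rests on an entropy inequality for random binary linear hashing with quantum side information. We extend the bound to games with lists, leakage and errors. We also show that, for fixed $k\geq1$, entangled strategies beat unentangled ones by an additive $\Theta(2^{-n/2})$.
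\end{abstract}

\section{Introduction}
Much of unclonable cryptography relies on the fact that a quantum state prepared in a secret basis cannot be split into two parts that are both useful once the basis is revealed. Coset states \cite{VZ,CLLZ} are a central example. Here the secret is a subspace $W\subseteq\F_2^n$, and the state carries two labels, a coset $x+W$ and a dual coset $z+W^\perp$. In the $(n,k)$ Coset Monogamy Game, $W$ is a uniformly random subspace of dimension $k$. Bob and Charlie split the state by a channel of their choice and are then told $W$. They win if Bob finds the first label and Charlie finds the second. We write $p_{k,n}$ for their optimal winning probability, and $\omega(R)$ for its exponential rate per qubit when $k=\lfloor nR\rfloor$.

One strategy is always available: give the whole state to the player with the longer label, and let the other player guess. It shows that $\omega(R)\geq 2^{-R^*}$, where $R^*=\min\{R,1-R\}$. The question is whether any strategy does exponentially better.

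The game with $k=n/2$ was introduced by Coladangelo, Liu, Liu and Zhandry \cite{CLLZ}, who conjectured its monogamy property. Culf and Vidick \cite{CV} proved the conjecture, with $\omega(\frac12)\leq\cos\frac{\pi}{8}$, using the overlap method of Tomamichel, Fehr, Kaniewski and Wehner \cite{TFKW}. Broadbent and Culf \cite{BC} obtained the same bound when Bob's answer is leaked to Charlie. Schleppy and Soljanin \cite{SS} defined the game for general $k$, proved $\omega(R)\leq 2^{-R^*/2}$, and computed the optimal value of unentangled strategies. They also explained why the overlap method cannot give a better exponent. Recently, Beigi and Tomamichel \cite[Corollary 14]{BT} improved the prefactor in the balanced case to obtain $p_{n/2,n}\leq 2^{-n/4}+2^{-n/2}$, and noted that these estimates leave the optimal exponent undetermined. A decisional coset game, in which both players guess the same bit, is analyzed in \cite{BCG}.

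In the present work, we close the gap by proving $\omega(R)=2^{-R^*}$ for all $R\in[0,1]$. This follows from the finite bound
\[
p_{k,n}\leq 2^{-k}+2^{-(n-k)}+(\ln 2)\sqrt{k(n-k)}\;2^{-n/2}.
\]
We do not compare subspaces in pairs. We average each player's measurement over all subspaces, and show that a player who beats blind guessing must, in an operator sense, hold a short list of candidates that does not depend on $W$. Bob's list refers to the computational basis and Charlie's to the Hadamard basis, so an uncertainty relation prevents both lists from being good.

Several ingredients have precedents. The existence of the short list is a quantum counterpart of the maximum-load theorem for binary linear hashing of Jaber, Kumar and Zuckerman \cite{JKZ}, which sharpened \cite{ADMPT}. From those works we take the idea of revealing the subspace one vector at a time. We replace the potential function of \cite{JKZ} by a conditional von Neumann entropy, which handles quantum side information of any dimension. Semidefinite duality for relaxed list decoders is also used in \cite{BT}, for key distribution. The plan of bounding a product of two averaged operators, one per player, and then passing to the game value through a resolvent appears in recent work on unclonable encryption \cite{ARS,Rag}.

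Section~\ref{sec:prelim} fixes notation and proves four lemmas. Section~\ref{sec:def} recalls the game, and Section~\ref{sec:thm} proves the main theorem. Section~\ref{sec:list} treats lists, leakage and errors. Section~\ref{sec:ent} gives an entangled strategy which shows that, for fixed $k\geq1$, a correction of order $2^{-n/2}$ is unavoidable.

\section{Preliminaries and Notation}\label{sec:prelim}
Unless stated otherwise, $1\leq k\leq n-1$, and we put
\[
K=2^k,\qquad L=2^{n-k},\qquad m=\min\{k,n-k\}.
\]
Let $\Gr_2(n,k)$ be the set of $k$-dimensional subspaces of $\F_2^n$, and let $\E_W$ be the uniform average over it. For a subspace $W$, let $W^\perp$ be its dual under the standard bilinear form, and let $\CS(W)$ be a set of coset representatives. Thus $|\CS(W)|=L$ and $|\CS(W^\perp)|=K$. For $t>0$ we set
\begin{equation}\label{eq:phi}
\varphi(t)=\frac{t}{\ln(1+t)}\leq 1+\frac t2,
\end{equation}
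where the inequality is the elementary bound $\ln(1+t)\geq \frac{2t}{2+t}$.

For $W\in\Gr_2(n,k)$ and $x,z\in\F_2^n$, the coset state is
\[
\ket{W_{x,z}}=\frac1{\sqrt K}\sum_{u\in W}(-1)^{z\cdot u}\ket{x+u}.
\]
As $x$ ranges over $\CS(W)$ and $z$ over $\CS(W^\perp)$, these states form an orthonormal basis of $\mcH_A=(\C^2)^{\otimes n}$. Sums over $x$ and $z$ always have these ranges, while sums over $y$ and $w$ range over $\F_2^n$. Write $\ket{\hat w}=2^{-n/2}\sum_y(-1)^{w\cdot y}\ket y$ for the Hadamard basis. The state $\ket{W_{x,z}}$ is supported on $x+W$ in the computational basis and on $z+W^\perp$ in the Hadamard basis. Counting dimensions gives
\begin{align}
\sum_z\proj{W_{x,z}}&=\sum_{y\in x+W}\proj y,\label{eq:sumz}\\
\sum_x\proj{W_{x,z}}&=\sum_{w\in z+W^\perp}\proj{\hat w}.\label{eq:sumx}
\end{align}

All Hilbert spaces are finite-dimensional. A POVM is a family of positive semidefinite operators summing to $\Id$. A \emph{coset decoder} for $\Gr_2(n,k)$ on $\mcH$ consists of one POVM $\{B^W_x\}_{x\in\CS(W)}$ on $\mcH$ for each $W\in\Gr_2(n,k)$. For any $y\in\F_2^n$, we let $B^W_y$ be the element that belongs to the coset $y+W$, and we define
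\[
\bar B_y=\E_W B^W_y .
\]
Note that $\sum_yB^W_y=K\,\Id$ for every $W$.

We write $D(\sigma\|\sigma')$ for the quantum relative entropy and $H(Y|E)=-D(\sigma_{YE}\|\Id_Y\otimes\sigma_E)$ for the conditional entropy, both in nats. Besides the chain rule, we use the following standard facts \cite{LR,Wat}.
\begin{enumerate}
\item[(F1)] Strong subadditivity: $H(YY'|E)\leq H(Y|E)+H(Y'|E)$.
\item[(F2)] If $\sigma_{YE}\leq c\,\Id_Y\otimes\sigma_E$, then $H(Y|E)\geq-\ln c$. This follows from operator monotonicity of the logarithm.
\item[(F3)] For states $\sigma,\sigma'$, an operator $0\leq F\leq\Id$ and $t>0$,
\[
\ln(1+t)\Tr[F\sigma]\leq D(\sigma\|\sigma')+t\Tr[F\sigma'].
\]
\end{enumerate}
To see (F3), put $q=\Tr[F\sigma]$ and $q'=\Tr[F\sigma']$. The Gibbs variational inequality gives $q\ln(1+t)\leq d(q\|q')+\ln(1+tq')$, where $d$ is the binary relative entropy. Data processing gives $d(q\|q')\leq D(\sigma\|\sigma')$, and $\ln(1+tq')\leq tq'$.

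We now prove the four lemmas behind the main theorem. The first says that a random point of the coset named by a decoder looks almost uniform to an observer who does not know $W$, even if the observer holds a purification of the decoder's input.

\begin{lemma}\label{lem:entropy}
Take a coset decoder for $\Gr_2(n,k)$ on $\mcH$ and a density matrix $\tau$ on $\mcH$. The state
\[
\sigma_{YE}=\frac1K\sum_y\proj y\otimes\sqrt\tau\,\bar B_y\sqrt\tau
\]
satisfies $D(\sigma_{YE}\,\|\,2^{-n}\Id_Y\otimes\tau)\leq(\ln L)/K$.
\end{lemma}

\begin{proof}
Draw $V=(V_1,\dots,V_k)$ with the $V_j$ independent and uniform in $\F_2^n$; they may be linearly dependent. Then draw $W$ uniformly among the $k$-dimensional subspaces that contain every $V_j$. The law of $W$ is invariant under $\mathrm{GL}_n(\F_2)$, hence uniform on $\Gr_2(n,k)$. Therefore $\sigma_{YE}$ is a marginal of
\[
\sigma_{VYE}=\E_{V,W}\Bigl[\proj V\otimes\frac1K\sum_y\proj y\otimes\sqrt\tau B^W_y\sqrt\tau\Bigr].
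\]
This state has three properties.
\begin{enumerate}
\item[(a)] $\sigma_{VE}=2^{-nk}\Id_V\otimes\tau$, because $\sum_yB_y^W=K\,\Id$.
\item[(b)] For each $j$, it is unchanged when $Y$ is replaced by $Y+V_j$, because $V_j\in W$.
\item[(c)] $\sigma_{VYE}\leq K^{-1}\Id_Y\otimes\sigma_{VE}$, because $B^W_y\leq\Id$.
\end{enumerate}
For $0\leq j\leq k$, let $E_j$ be the joint register $V_1\cdots V_jE$, and put $\delta_j=n\ln2-H(Y|E_j)$. By (a), $\delta_0$ is the relative entropy in the statement. By (c) and (F2), $\delta_k\leq n\ln 2-\ln K=\ln L$.

For $j<k$, property (a) gives $H(V_{j+1}|E_j)=n\ln2$. Hence
\begin{align*}
n\ln2+H(Y|E_{j+1})&=H(Y,V_{j+1}|E_j)\\
&=H(Y,Y+V_{j+1}|E_j)\\
&\leq H(Y|E_j)+H(Y+V_{j+1}|E_j)\\
&=2H(Y|E_j).
\end{align*}
The four steps use the chain rule, a bijective relabeling of classical registers, (F1) and (b). This inequality says that $2\delta_j\leq\delta_{j+1}$. Thus $\delta_0\leq2^{-k}\delta_k\leq(\ln L)/K$.
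\end{proof}

The second lemma turns this into an operator inequality. The operators $S_y$ play the role of the list mentioned in the introduction, and the bound on their sum is its size.

\begin{lemma}\label{lem:list}
For every coset decoder for $\Gr_2(n,k)$ on $\mcH$ and every $t>0$, there are operators $S_y\geq0$ on $\mcH$, for $y\in\F_2^n$, such that
\[
\bar B_y\leq\frac{\varphi(t)}L(\Id+S_y),\qquad\sum_yS_y\leq\frac{L\ln L}t\,\Id .
\]
\end{lemma}

\begin{proof}
Put $G_y=\frac L{\varphi(t)}\bar B_y-\Id$, and consider the semidefinite program
\[
s^*=\min\Bigl\{s:\ S_y\geq0,\ S_y\geq G_y,\ \sum_yS_y\leq s\,\Id\Bigr\}.
\]
The minimum is attained by compactness, and we must show that $s^*\leq(L\ln L)/t$. With multipliers $\rho_y,\tau\geq0$, the Lagrangian is
\[
s(1-\Tr\tau)+\sum_y\Tr[(\tau-\rho_y)S_y]+\sum_y\Tr[\rho_yG_y].
\]
The program is strictly feasible, so minimizing over $s\in\mathbb R$ and $S_y\geq0$ and applying Slater's theorem gives
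\[
s^*=\max\Bigl\{\sum_y\Tr[\rho_yG_y]:\ 0\leq\rho_y\leq\tau,\ \Tr\tau=1\Bigr\}.
\]

Fix feasible $\rho_y$ and $\tau$. We can write $\rho_y=\sqrt\tau F_y\sqrt\tau$ with $0\leq F_y\leq\Id$. Apply (F3) to $F=\sum_y\proj y\otimes F_y$ and the two states of Lemma~\ref{lem:entropy}. This gives
\[
\frac{\ln(1+t)}K\sum_y\Tr[\rho_y\bar B_y]\leq\frac{\ln L}K+\frac t{KL}\sum_y\Tr\rho_y .
\]
Multiplying by $KL/t$ yields $\sum_y\Tr[\rho_yG_y]\leq(L\ln L)/t$, as required.
\end{proof}

The remaining two lemmas form the uncertainty relation. Lemma~\ref{lem:overlap} is the overlap estimate of \cite{TFKW} for two conjugate bases, written for unnormalized measurements.

\begin{lemma}\label{lem:overlap}
Let $S_y\geq0$ act on $\mcH_B$ and $T_w\geq0$ act on $\mcH_C$, with $\sum_yS_y\leq s\,\Id$ and $\sum_wT_w\leq s'\,\Id$. On $\mcH_A\otimes\mcH_B\otimes\mcH_C$, define
\begin{equation}\label{eq:ST}
\begin{aligned}
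S&=\sum_y\proj y\otimes S_y\otimes\Id,\\
T&=\sum_w\proj{\hat w}\otimes\Id\otimes T_w .
\end{aligned}
\end{equation}
Then $\|\sqrt S\sqrt T\|^2\leq2^{-n}ss'$.
\end{lemma}

\begin{proof}
Take unit vectors $\ket\phi=\sum_y\ket y\ket{\phi_y}$ and $\ket\chi=\sum_w\ket{\hat w}\ket{\chi_w}$. Since $|\langle y|\hat w\rangle|=2^{-n/2}$,
\begin{align*}
&|\bra\phi\sqrt S\sqrt T\ket\chi|
\leq2^{-n/2}\sum_{y,w}\bigl|\bra{\phi_y}\sqrt{S_y}\otimes\sqrt{T_w}\ket{\chi_w}\bigr|\\
&\quad\leq2^{-n/2}\sum_{y,w}\bigl\|(\Id\otimes\sqrt{T_w})\phi_y\bigr\|\,\bigl\|(\sqrt{S_y}\otimes\Id)\chi_w\bigr\| .
\end{align*}
Summed over $y$ and $w$, the squares of the first factors give at most $s'$, and the squares of the second factors give at most $s$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:two}
Let $M,S,T\geq0$ and $a,b>0$. If $M\leq a(\Id+S)$, $M\leq b(\Id+T)$ and $\|\sqrt S\sqrt T\|\leq1$, then $\|M\|\leq a+b$.
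\end{lemma}

\begin{proof}
Let $\psi$ be a unit eigenvector of $M$ with eigenvalue $\lambda=\|M\|$. Put $u=(\Id+S)^{-1}\psi$ and $v=(\Id+T)^{-1}\psi$. Then $\psi-u=Su$ and $\psi-v=Tv$, and both $\langle u,\psi\rangle$ and $\langle v,\psi\rangle$ are positive. Expanding the square, we get
\begin{align*}
1+\|\psi-u-v\|^2&=\|u\|^2+\|v\|^2+2\operatorname{Re}\langle Su,Tv\rangle\\
&\leq\|u\|^2+\|v\|^2+2\|\sqrt Su\|\,\|\sqrt Tv\|\\
&\leq\langle u,(\Id+S)u\rangle+\langle v,(\Id+T)v\rangle .
\end{align*}
Hence $\langle u,\psi\rangle+\langle v,\psi\rangle\geq1$.

Now evaluate $\lambda\proj\psi\leq M\leq a(\Id+S)$ on the vector $u$. This gives $\lambda\langle u,\psi\rangle^2\leq a\langle u,\psi\rangle$, so $\lambda\langle u,\psi\rangle\leq a$. In the same way, $\lambda\langle v,\psi\rangle\leq b$. Adding the two gives $\lambda\leq a+b$.
\end{proof}

\section{Game Definition}\label{sec:def}
We use the game of \cite{SS}. A strategy consists of finite-dimensional spaces $\mcH_B$ and $\mcH_C$ of any size, a channel $\Phi$ from $\mcH_A$ to $\mcH_B\otimes\mcH_C$, and, for each $W\in\Gr_2(n,k)$, POVMs $\{B_x^W\}_{x\in\CS(W)}$ on $\mcH_B$ and $\{C^W_z\}_{z\in\CS(W^\perp)}$ on $\mcH_C$. The game has three steps.
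\begin{enumerate}
\item Alice draws $W\in\Gr_2(n,k)$, $x\in\CS(W)$ and $z\in\CS(W^\perp)$ uniformly, and sends $\ket{W_{x,z}}$ through $\Phi$.
\item She reveals $W$. Bob and Charlie apply their POVMs for $W$ and obtain $x'$ and $z'$.
\item They win if $x-x'\in W$ and $z-z'\in W^\perp$.
\end{enumerate}
The winning probability is
\[
p_{win}=\E_W\,2^{-n}\sum_{x,z}\Tr\bigl[(B^W_x\otimes C^W_z)\,\Phi(\proj{W_{x,z}})\bigr].
\]
Its supremum over strategies is $p_{k,n}$, and the winning rate is
\[
\omega(R)=\limsup_{n\to\infty}\,(p_{\lfloor nR\rfloor,n})^{1/n}.
\]
For $k\in\{0,n\}$, one player has nothing to guess and $p_{k,n}=1$. Applying a Hadamard gate to every qubit and exchanging the players shows that $p_{k,n}=p_{n-k,n}$ \cite[Section IV]{SS}.

Let $\rho$ be the state obtained by applying $\Phi$ to the second half of $2^{-n/2}\sum_y\ket y\ket y$. Coset states have real amplitudes, so, as in \cite{CV,SS}, we have $p_{win}=\Tr[M\rho]\leq\|M\|$ with
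\begin{equation}\label{eq:M}
M=\E_W\sum_{x,z}\proj{W_{x,z}}\otimes B^W_x\otimes C^W_z .
\end{equation}
We will bound $\|M\|$. Our upper bounds therefore also apply to the extended non-local game, in which the players choose $\rho$ freely.

\section{The Exact Winning Rate}\label{sec:thm}
The main theorem of \cite{SS} states that $\omega(R)\leq2^{-R^*/2}$. We now double its exponent, which makes it tight.

\begin{theorem}\label{thm:main}
For every $R\in[0,1]$, we have $\omega(R)=2^{-R^*}$, where $R^*=\min\{R,1-R\}$. More precisely, let $1\leq k\leq n-1$. For all $t,t'>0$ with $tt'\geq\ln K\ln L$,
\begin{equation}\label{eq:general}
2^{-m}\leq p_{k,n}\leq\frac{\varphi(t)}L+\frac{\varphi(t')}K .
\end{equation}
In particular,
\begin{align}
p_{k,n}&\leq2^{-k}+2^{-(n-k)}+(\ln2)\sqrt{k(n-k)}\;2^{-n/2},\label{eq:add}\\
p_{k,n}&\leq\frac{2n}{\ln(1+n)}\,2^{-m}.\label{eq:mult}
\end{align}
\end{theorem}

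\begin{proof}
For the lower bound, send the state to the player with the longer label, who measures it in the coset basis of $W$. The other player guesses $m$ bits.

For the upper bound, fix a strategy and let $M$ be as in \eqref{eq:M}. Replacing $C_z^W$ by $\Id$ can only increase $M$, and the same holds for $B_x^W$. By \eqref{eq:sumz} and \eqref{eq:sumx},
\begin{equation}\label{eq:marginals}
\begin{aligned}
M&\leq\sum_y\proj y\otimes\bar B_y\otimes\Id,\\
M&\leq\sum_w\proj{\hat w}\otimes\Id\otimes\bar C_w .
\end{aligned}
\end{equation}
Here $\bar C_w=\E_WC^W_w$, and $C_w^W$ is the element that belongs to the coset $w+W^\perp$.

Bob's POVMs form a coset decoder for $\Gr_2(n,k)$. Since $W\mapsto W^\perp$ is a bijection onto $\Gr_2(n,n-k)$, Charlie's POVMs form a coset decoder for $\Gr_2(n,n-k)$, for which the roles of $K$ and $L$ are exchanged. Apply Lemma~\ref{lem:list} to Bob with parameter $t$ and to Charlie with parameter $t'$. We obtain $S_y,T_w\geq0$ with
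\[
\sum_yS_y\leq\frac{L\ln L}t\,\Id,\qquad\sum_wT_w\leq\frac{K\ln K}{t'}\,\Id .
\]
By \eqref{eq:marginals}, the operators $S$ and $T$ of \eqref{eq:ST} satisfy
\begin{equation}\label{eq:dom}
M\leq\frac{\varphi(t)}L(\Id+S),\qquad M\leq\frac{\varphi(t')}K(\Id+T).
\end{equation}
Since $KL=2^n$, Lemma~\ref{lem:overlap} gives
\[
\|\sqrt S\sqrt T\|^2\leq\frac{\ln K\ln L}{tt'}\leq1 .
\]
Lemma~\ref{lem:two} now yields $\|M\|\leq\varphi(t)/L+\varphi(t')/K$, which proves \eqref{eq:general}.

Let $\Lambda=\sqrt{\ln K\ln L}=(\ln2)\sqrt{k(n-k)}$. Taking $t=\Lambda\sqrt{L/K}$ and $t'=\Lambda\sqrt{K/L}$ and using \eqref{eq:phi} gives \eqref{eq:add}. Taking $t=t'=n\geq\Lambda$ gives \eqref{eq:mult}. Thus $p_{k,n}=2^{-m+O(\log n)}$ uniformly in $k$, including $k\in\{0,n\}$. It follows that $(p_{\lfloor nR\rfloor,n})^{1/n}$ converges to $2^{-R^*}$.
\end{proof}

Away from the balanced case, the theorem also determines the leading constant. With $\Delta=|n-2k|$, inequality \eqref{eq:add} implies
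\[
1\leq2^mp_{k,n}\leq1+2^{-\Delta}+\frac{n\ln2}2\,2^{-\Delta/2}.
\]
Hence $p_{k,n}=(1+o(1))2^{-m}$ whenever $\Delta-2\log_2n\to\infty$. This covers every fixed $R\neq\frac12$.

\section{Lists, Leakage and Errors}\label{sec:list}
The same argument applies to games that are easier to win. In the \emph{list game}, Bob outputs a set of $\ell_B$ cosets of $W$ and Charlie outputs a set of $\ell_C$ cosets of $W^\perp$, where $1\leq\ell_B\leq L$ and $1\leq\ell_C\leq K$. They win if both sets contain the correct coset. In the list game \emph{with leakage}, Charlie is told $x+W$ together with $W$. For $\ell_B=\ell_C=1$ this is equivalent to telling Charlie Bob's answer, as in \cite{BC}, because only rounds in which Bob is correct can be won.

\begin{theorem}\label{thm:list}
Let $1\leq k\leq n-1$, $a=\ell_B/L$ and $b=\ell_C/K$. With or without leakage, the optimal winning probability $p$ of the list game satisfies
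\[
\max\{a,b\}\leq p\leq a+b+(\ln2)\sqrt{k(n-k)\,ab}.
\]
\end{theorem}

\begin{proof}
The lower bound follows by giving the state to either player. For the upper bound, it suffices to treat the game with leakage. Let $B^W_x$ be the measurement operator of the event that Bob's list contains $x$. Let $C^W_{z|x}$ be that of the event that Charlie's list contains $z$ when he is told $x$. These operators lie between $0$ and $\Id$, and they satisfy $\sum_xB^W_x=\ell_B\Id$ and $\sum_zC^W_{z|x}=\ell_C\Id$. As in Section~\ref{sec:def}, the winning probability is at most the norm of
\[
M'=\E_W\sum_{x,z}\proj{W_{x,z}}\otimes B^W_x\otimes C^W_{z|x}.
\]

We first remove the leakage. Give Charlie an extra $n$-qubit register $A'$, and define
\[
C^W_z=\sum_{x,z'}\proj{W_{x,z'}}_{A'}\otimes C^W_{z+z'|x},
\]
where $z+z'$ is read modulo $W^\perp$. Then $0\leq C_z^W\leq\Id$ and $\sum_zC^W_z=\ell_C\Id$. Let $M$ be given by \eqref{eq:M} with these operators. The isometry $J:\ket y_A\mapsto\ket y_A\ket y_{A'}$ satisfies, for $x,x'\in\CS(W)$,
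\[
J^\dagger\bigl(\ket{W_{x,z}}\ket{W_{x',z'}}\bigr)=\frac{\delta_{xx'}}{\sqrt K}\,\ket{W_{x,z+z'}} .
\]
Therefore $J^\dagger MJ$ equals
\[
\E_W\frac1K\sum_{x,z,z'}\proj{W_{x,z+z'}}\otimes B^W_x\otimes C^W_{z+z'|x}=M',
\]
and so $\|M'\|\leq\|M\|$.

The inequalities \eqref{eq:marginals} still hold for $M$, since they use only $0\leq B_x^W\leq\Id$ and $0\leq C_z^W\leq\Id$. Apply Lemma~\ref{lem:list} to the coset decoders $\{B^W_x/\ell_B\}$ and $\{C^W_z/\ell_C\}$. This gives \eqref{eq:dom} with the coefficients $a\varphi(t)$ and $b\varphi(t')$, and with the same bounds on $\sum_yS_y$ and $\sum_wT_w$. By Lemmas~\ref{lem:overlap} and~\ref{lem:two}, $\|M\|\leq a\varphi(t)+b\varphi(t')$ whenever $tt'\geq\Lambda^2=\ln K\ln L$. Take $t=\Lambda\sqrt{b/a}$ and $t'=\Lambda\sqrt{a/b}$, and use \eqref{eq:phi}.
\end{proof}

For $\epsilon_B,\epsilon_C\in[0,\frac12]$, the \emph{error-tolerant game} is won when $x-x'$ is within Hamming distance $\epsilon_Bn$ of $W$ and $z-z'$ is within Hamming distance $\epsilon_Cn$ of $W^\perp$. Let $h$ be the binary entropy function, in bits.

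\begin{corollary}
For $R\in(0,1)$, with or without leakage, the winning rate of the error-tolerant game is $2^{-\max\{0,\eta\}}$, where
\[
\eta=\min\{1-R-h(\epsilon_B),\ R-h(\epsilon_C)\}.
\]
\end{corollary}

\begin{proof}
Let $\mcE_B$ and $\mcE_C$ be the Hamming balls of radii $\epsilon_Bn$ and $\epsilon_Cn$ about $0$. Their sizes are $2^{nh(\epsilon_B)+o(n)}$ and $2^{nh(\epsilon_C)+o(n)}$. An answer of Bob is accepted for at most $\ell_B=\min\{L,|\mcE_B|\}$ cosets, and an answer of Charlie for at most $\ell_C=\min\{K,|\mcE_C|\}$ cosets. By Theorem~\ref{thm:list}, the winning probability is at most $(n+2)\max\{\ell_B/L,\ell_C/K\}$, which has the stated rate.

Conversely, give the state to Charlie and let Bob answer $0$. They win with probability $\E_WN_W/L$, where $N_W$ counts the cosets of $W$ that meet $\mcE_B$. Let $c_W$ count the pairs $(e,e')\in\mcE_B^2$ with $e-e'\in W$. By Cauchy--Schwarz, $N_W\geq|\mcE_B|^2/c_W$. A nonzero vector lies in $W$ with probability $\frac{K-1}{2^n-1}\leq\frac1L$, so $\E_Wc_W\leq|\mcE_B|+|\mcE_B|^2/L$. Jensen's inequality gives $\E_WN_W\geq\ell_B/2$. Exchanging the players, we see that $\frac12\max\{\ell_B/L,\ell_C/K\}$ is achievable.
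\end{proof}

\section{Entangled Game Strategies}\label{sec:ent}
A strategy for the extended non-local game is \emph{unentangled} if $\rho$ is separable between Alice and the two players. By \cite[Theorem 2 and Lemma 3]{SS}, the optimal value $p^u_{opt}(n,k)$ of such strategies is the average of $|V\cap W|/K$ over $W\in\Gr_2(n,k)$, for any fixed $V\in\Gr_2(n,k)$. Counting the nonzero vectors of $V$ that lie in $W$ gives
\begin{equation}\label{eq:unent}
p^u_{opt}(n,k)=\frac1K+\frac{(K-1)^2}{K(2^n-1)} .
\end{equation}
Theorem~\ref{thm:main} thus shows that entanglement does not change the winning rate. It can, however, change the winning probability. We show this using anticommuting observables on exponentially many qubits, a device that goes back to Tsirelson \cite{Tsi}.

\begin{theorem}\label{thm:ent}
For $1\leq k\leq n-1$,
\begin{equation}\label{eq:ent}
p_{k,n}\geq\Bigl(\frac12+\frac1{2\sqrt{2^n-1}}\Bigr)^m .
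\end{equation}
For fixed $k\geq1$ and $n\to\infty$, both $p_{k,n}-2^{-k}$ and $p_{k,n}-p^u_{opt}(n,k)$ are $\Theta(2^{-n/2})$, with constants depending on $k$.
\end{theorem}

\begin{proof}
Since $p_{k,n}=p_{n-k,n}$, we may prove \eqref{eq:ent} assuming $n-k=m$. Choose pairwise anticommuting, traceless Hermitian unitaries $\Gamma_v$ on some $\C^d$, one for each nonzero $v\in\F_2^n$. The Jordan--Wigner matrices are such a family. Put $c=(2^n-1)^{-1/2}$ and
\[
\Theta_y=c\sum_{v\neq0}(-1)^{v\cdot y}\,\Gamma_v,\qquad\rho_y=\Bigl(\frac{\Id+\Theta_y}d\Bigr)^{\otimes m}.
\]
Since $\Theta_y^2=\Id$ and $\Tr\Theta_y=0$, each $\rho_y$ is a state on $\mcH_B=(\C^d)^{\otimes m}$. Let $\ket{\psi_y}_{BC_0}$ be a purification of it. The channel is the isometry $\ket y\mapsto\ket{\psi_y}_{BC_0}\ket y_{C_1}$, and Charlie receives $C_0C_1$.

Given $W$, Bob fixes a basis $v_1,\dots,v_m$ of $W^\perp$ and uses the projective measurement
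\[
B^W_x=\bigotimes_{i=1}^m\frac{\Id+(-1)^{v_i\cdot x}\,\Gamma_{v_i}}2 .
\]
Let $P$ be the $i$th factor. Then $P\Gamma_vP=0$ for $v\neq v_i$, and $P\Gamma_{v_i}P=(-1)^{v_i\cdot x}P$. For $y\in x+W$ we have $v_i\cdot y=v_i\cdot x$, so $P\Theta_yP=cP$. Hence
\[
B^W_x\rho_yB^W_x=\Bigl(\frac{1+c}d\Bigr)^mB^W_x\qquad\text{for all }y\in x+W .
\]
This operator does not depend on the choice of $y\in x+W$, and its trace is $q=(\frac{1+c}2)^m$. The vectors $(B^W_x\otimes\Id)\ket{\psi_y}$ with $y\in x+W$ all purify it. So there are unitaries $U^W_y$ on $C_0$ and a vector $\ket{\xi^W_x}$ of squared norm $q$ such that
\[
(B^W_x\otimes U^W_y)\ket{\psi_y}=\ket{\xi^W_x}\qquad\text{for all }y\in x+W .
\]
Each $y$ lies in exactly one coset, so this defines $U_y^W$ for all $y\in\F_2^n$.

Charlie applies the unitary $\sum_yU^W_y\otimes\proj y$ to $C_0C_1$, measures $C_1$ in the coset basis of $W$, and reports the second label. If Alice sent $\ket{W_{x,z}}$, then after Charlie's unitary the component in which Bob answers $x$ is
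\[
\frac1{\sqrt K}\sum_{u\in W}(-1)^{z\cdot u}\ket{\xi^W_x}\ket{x+u}=\ket{\xi^W_x}\ket{W_{x,z}} .
\]
Charlie is therefore correct whenever Bob is, and they win with probability $q$. This proves \eqref{eq:ent}, and hence $p_{k,n}\geq2^{-m}(1+m2^{-n/2})$.

For the matching upper bound, keep $n-k=m$ fixed and apply \eqref{eq:general} with $t=2^{-n/2}$ and $t'=2^{n/2}\ln K\ln L$. For large $n$ we have $\ln(1+t')\geq\frac n2\ln2\geq\frac12\ln K$. Together with \eqref{eq:phi}, this gives
\[
p_{k,n}\leq\frac1L+\Bigl(\frac1{2L}+2L\ln L\Bigr)2^{-n/2},
\]
where $L=2^m$ is constant. By symmetry, $p_{k,n}-2^{-k}=\Theta(2^{-n/2})$ for fixed $k\geq1$. In that regime \eqref{eq:unent} gives $p^u_{opt}(n,k)=2^{-k}+O(2^{-n})$, and the last claim follows.
\end{proof}

The advantage is already present in the smallest game, where $p_{1,2}\geq\frac12+\frac1{2\sqrt3}>\frac23=p^u_{opt}(2,1)$.

\section{Conclusion}
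We showed that the $(n,k)$ Coset Monogamy Game has winning rate $\omega(R)=2^{-\min\{R,1-R\}}$. No strategy is exponentially better than handing the state to one player, even if Bob's label is leaked to Charlie. For the balanced game of \cite{CLLZ,CV}, our bounds read
\[
2^{-n/2}\leq p_{n/2,n}\leq\frac{2n}{\ln(1+n)}\,2^{-n/2},
\]
where the previous upper bounds \cite{SS,BT} were of order $2^{-n/4}$.

The main step was Lemma~\ref{lem:entropy}, in which each of $k$ independent random vectors of $W$ halves an entropy deficit. Its proof uses both the binary field and the uniform distribution on subspaces, and we make no claim about other fields or smaller families of subspaces. We have not determined whether the factor $O(n/\log n)$ can be replaced by a constant when $|n-2k|\leq2\log_2n$. The exact value of $p_{k,n}$ for finite $n$ also remains open. By Theorem~\ref{thm:ent}, it is in general not the unentangled value.

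\end{document}
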